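# On the Statistical Accuracy of the BART Sampler: Consistency and Optimal Risk Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimation theory for Bayesian Additive Regression Trees (BART) concerns its exact posterior. Users see only the output of a Markov chain, and existing lower bounds indicate that this chain converges more slowly as the sample size $n$ grows. We study the accuracy of that output directly.

Our first main result concerns the backfitting sampler of Chipman et al. (2010), with its usual prior and any fixed number of trees. In fixed dimension, its draws are consistent as soon as the number of sweeps tends to infinity, however slowly. This holds for every bounded additive regression function and, under grow and prune moves, for almost every bounded regression function.

In growing dimension, we show that the single-tree sampler can fail on a linear model for superpolynomially many sweeps. Our second main result removes this failure with a small splitting probability and a cooled burn-in of polynomial length. It gives a finite-sample oracle inequality for every number of trees $m$, dimension and covariate distribution. For additive functions of bounded variation the risk is of order $1/(m\log n)$ over a wide range of $m$. Draws from the exact posterior cannot improve on this rate. No result requires the chain to mix.

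## 1 Introduction

### 1.1 BART as a posterior and BART as an algorithm

BART (Chipman et al., 2010) places a prior on sums of regression trees. Under suitable priors, its posterior contracts at nearly optimal rates (Ročková and Saha, 2019; Ročková and van der Pas, 2020; Jeong and Ročková, 2023). Its limit with infinitely many trees has also been studied (McCartan and Huang, 2026).

In practice, the posterior is replaced by a few thousand sweeps of a backfitting sampler. This sampler mixes poorly over trees, yet it often predicts well (see, for instance, Deshpande, 2022). Posterior contraction does not explain why.

### 1.2 Prior theoretical work

Ronen et al. (2022) and Kim and Ročková (2023) proved exponential mixing time lower bounds for a single tree. The latter also obtained polynomial upper bounds for a dyadic tree in one dimension.

Tan et al. (2024) treated ensembles, working with discrete covariates and a sampler that integrates out all leaf values. For additive functions with at least as many components as trees, they showed that the expected time to reach the optimal ensembles is $\Omega(n^{1/2})$. As remedies they proposed more trees, multi-step proposals and a higher temperature. They left open whether the output can be accurate before this hitting time, and what happens for continuous covariates, growing dimension and the sampler used in practice.

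Greedy methods do have guarantees for the algorithm itself. Scornet et al. (2015) proved consistency of random forests for additive models, and Klusowski and Tian (2024) obtained the rate $1/\log n$ for CART in high dimensions. We know of no published counterpart for the BART sampler.

### 1.3 Main contributions

- *Consistency of the in-practice sampler.* The number of sweeps needed for a given accuracy stays bounded as $n\to\infty$, and every later draw is accurate too (Theorem 4.1). We keep the systematic scan, the conditional acceptance ratio and the update of the noise variance.
- *A lower bound on prediction error.* With $\log^2 n$ independent binary features and a linear signal, the single-tree sampler explains a vanishing fraction of the signal variance for $\exp(\log^3 n)$ sweeps (Theorem 4.3).
- *Optimal risk from cooling.* Halving the temperature in stages yields an oracle inequality that allows interactions, dependent features and high dimension (Theorem 5.1). For additive functions it matches a lower bound that applies to every ensemble in the support of the prior (Proposition 5.2).

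## 2 Data generation model and Bayesian model

### 2.1 Generative model

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim\nu$ on $\mathbb R^d$ and $y_i=f^*(x_i)+\epsilon_i$. We assume $\|f^*\|_\infty<B$. The noise is independent of $x_i$ and satisfies $\mathbb Ee^{u\epsilon}\le e^{u^2\sigma_0^2/2}$ for all $u$.

Write $\|\cdot\|_n$ and $\|\cdot\|_\nu$ for the empirical and population $L^2$ norms, and put
$$R(f)=\|y-f\|_n^2,\qquad R^*=R(f^*),\qquad \lambda=\log(nd).$$
Let $f_t$ be the function held by the sampler after $t$ sweeps, and let $[f_t]$ be its truncation to $[-B,B]$. We study
$$\operatorname{Risk}(t)=\mathbb E\,\|[f_t]-f^*\|_\nu^2,$$
where the expectation is over the data and the algorithm. By convexity, our upper bounds also hold for averages of truncated draws over sweeps or chains.

A *$k$-rule* is the indicator of an intersection of at most $k$ coordinate half-spaces, each of the form $\{x^{(i)}\le c\}$ or $\{x^{(i)}>c\}$. Let $\mathcal F_k(V)$ be the set of finite linear combinations of $k$-rules whose coefficients have $\ell_1$ norm at most $V$. The case $k=1$ corresponds to additive functions of bounded total variation.

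### 2.2 Bayesian model specification

BART models $y_i$ as $N(f(x_i),\sigma^2)$, where $f=g_1+\dots+g_m$ is a sum of trees. The trees are independent under the prior $\Pi$.

A split of a node is *admissible* if its threshold is a value that the feature takes in the sample and both children contain training points. A node at depth $D$ that has an admissible split is split with probability $\alpha(1+D)^{-\beta}$, where $0<\alpha<1$ and $\beta>0$. The feature, and then the threshold, are uniform among the admissible choices.

Leaf values $\mu_\ell$ are independent $N(0,s^2)$ with $s^2=\tau^2/m$. The variance $\sigma^2$ has an inverse-gamma prior. Hyperparameters are deterministic, and they do not depend on $n$ unless we say so.

## 3 Sampling from BART

### 3.1 The in-practice sampler

The chain starts from trivial trees with zero leaf values and a fixed value of $\sigma^2$. A *sweep* updates trees $1,\dots,m$ in order and then draws $\sigma^2$ from its full conditional.

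To update tree $j$, put $\theta=\sigma^2/n$ and $z=y-\sum_{i\ne j}g_i$. For a set $A$ of training points, define
$$p_A=\frac{|A|}n,\qquad h_A=\frac{p_A}\theta+\frac1{s^2},\qquad J(A)=\min_b\Big\{\frac{\|(z-b)1_A\|_n^2}\theta+\frac{b^2}{s^2}\Big\},$$
and let $\bar\mu_A$ be the minimizer. The conditional posterior weight of a tree structure $T$ is
$$\varpi(T)=\Pi(T)\prod_{\text{leaves }\ell}(s^2h_\ell)^{-1/2}e^{-J(\ell)/2}.\tag{1}$$
The sampler makes one Metropolis–Hastings step for $\varpi$ with a proposal kernel $Q$. It then draws each leaf value from $N(\bar\mu_\ell,1/h_\ell)$.

The kernel $Q$ selects grow, prune, change and swap moves with fixed probabilities $\pi_g,\pi_p>0$ and $\pi_c,\pi_s\ge0$.

- *Grow* splits a uniformly chosen splittable leaf, with a split drawn as in the prior.
- *Prune* merges a uniformly chosen pair of sibling leaves.
- *Change* redraws the split at a uniformly chosen internal node.
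- *Swap* exchanges the splits of a parent and a child, as in Chipman et al. (2010).

The structure is kept if the selected move is impossible or inadmissible. It is also kept with probability $1-\pi_g-\pi_p-\pi_c-\pi_s$, which may be zero.

### 3.2 The cooled sampler

Here $\alpha=1/(nd)$, and $\sigma^2\ge\sigma_0^2$ is fixed rather than sampled. Let $I=\max\{0,\lfloor\log_2(n/(m\lambda))\rfloor\}$. For $i=0,\dots,I-1$, stage $i$ of the burn-in runs $t_0$ sweeps with $\sigma^2$ replaced by $2^{I-i}\sigma^2$. Afterwards the sampler runs at $\sigma^2$, so its target is the untempered posterior. Tempering for Bayesian trees goes back to Angelopoulos and Cussens (2005), and Tan et al. (2024) found a decreasing schedule effective in simulations.

We allow any proposal kernel that satisfies the following condition for a fixed $k_0\ge1$.

**Condition Q.** The kernel never adds more than $k_0$ leaves. For some constant $c_Q$, we have $Q(T,T')\ge\omega:=(nd)^{-c_Q}$ whenever $T=T'$ or one of $T,T'$ is obtained from the other by at most $k_0$ grow moves.

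The kernel of Section 3.1 satisfies this with $k_0=1$ if $\pi_c>0$ or if the move probabilities sum to less than one. Its $k_0$-th power, a multi-step proposal in the sense of Tan et al. (2024), satisfies it for general $k_0$.

## 4 Accuracy of the in-practice sampler

### 4.1 Consistency after any diverging number of sweeps

**Theorem 4.1 (Consistency without mixing).** *Fix $d$, $m$, $\nu$ and $f^*$, and suppose that the noise has a bounded density. The in-practice sampler satisfies*
$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\ \sup_{t\ge N}\ \operatorname{Risk}(t)=0\tag{2}$$
*in each of the following cases.*

*(a) Each feature is atomless or finitely supported, and $f^*$ is additive with square-integrable components. The values of $\pi_c$ and $\pi_s$ are arbitrary.*

*(b) The measure $\nu$ has a positive density on $[0,1]^d$, $\pi_c=\pi_s=0$, and $f^*$ lies in a set $\mathcal G$ of bounded functions. This set is large in two senses:*

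- *If $F$ is a random bounded function with $\mathbb P(\langle F,\phi\rangle_\nu=0)=0$ for every nonzero $\phi\in L^2(\nu)$, then $F\in\mathcal G$ almost surely.*
- *If $f_1\in\mathcal G$ and $f_0$ is any bounded function, then $f_0+cf_1\in\mathcal G$ for all but countably many $c\in\mathbb R$.*

Part (a) includes the additive models for which Tan et al. (2024) proved their $n^{1/2}$ lower bound, and it allows dependent features. In part (b), $F$ may be any bounded function plus an arbitrarily small multiple of a bounded Gaussian process with injective covariance operator.

Some exceptional set is needed. If $f^*$ is the exclusive-or function on the uniform square, a first split has Bayes factor $O_{\mathbb P}(n^{-1/2})$. The trees then stay trivial for any fixed number of sweeps.

**Corollary 4.2 (Prediction intervals).** *In the setting of Theorem 4.1, let the noise be Gaussian. Let $A_n$ be a deterministic finite set of sweeps with $\min A_n\to\infty$. The equal-tailed intervals of the mixture $|A_n|^{-1}\sum_{t\in A_n}N(f_t(x),\sigma_t^2)$ have asymptotically nominal coverage for a new observation $(x,y)$.*

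### 4.2 Lower bound in growing dimension

The proof of part (b) shows that, for large $n$, the sampler accepts every early split it is offered. When most features are weak, these splits use up the data.

**Theorem 4.3 (Failure on a linear model).** *Let $d=\lceil\log^2n\rceil$ and $M=\lceil\sqrt{\log n}\rceil$. Let $\nu$ be uniform on $\{0,1\}^d$, and let*
$$f^*(x)=\frac1M\sum_{i\le M}x^{(i)}+\frac1d\sum_{i>M}x^{(i)}.$$
*Run the sampler of Section 3.1 with $m=1$ and $\pi_c=\pi_s=0$. The variance $\sigma^2$ may be sampled or fixed, and $\alpha$ may be constant or equal to $1/(nd)$. Uniformly in $t\le\exp(\log^3n)$,*
$$\operatorname{Risk}(t)\ge(1-o(1))\operatorname{Var}_\nu(f^*)\asymp(\log n)^{-1/2}.$$

## 5 Optimal risk for the cooled sampler

**Theorem 5.1 (Oracle inequality).** *There is a constant $C$, depending only on $k,k_0,c_Q,B,\sigma,\tau,\beta$, with the following property. Let $n\ge2$, $d$, $m$, $\nu$ and $f^*$ be arbitrary. Let $V\ge1$, and let $L\ge1$ be an integer. Suppose that*
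$$t_0\ge(nd)^C\ \text{ if }k\le k_0,\qquad t_0\ge(nd)^{C2^L}\ \text{ if }k>k_0.$$
*Then every sweep $t$ after the burn-in satisfies*
$$\operatorname{Risk}(t)\le C\Big\{\inf_{g\in\mathcal F_k(V)}\|g-f^*\|_\nu^2+\frac{V^2}{mL}+\frac{2^Lm\log(nd)}n\Big\}.\tag{3}$$

The algorithm does not need to know $g$ or $V$. Three consequences follow.

1. With $L=1$, standard moves handle interactions of any fixed order in polynomial time, including pure interactions. For $f^*$ in the closure of $\mathcal F_k(V)$ and $m\asymp\sqrt{n/\lambda}$, the risk is $O(V^2\sqrt{\lambda/n})$.
2. Suppose that $k\le k_0$ and $m\lambda\le n^{1/2-\eta}$ for some $\eta>0$. Taking $2^L\asymp n^\eta$ gives risk $O(V^2/(m\log n))$ on the same class. This multiplies the $1/m$ rate of greedy approximation (Barron et al., 2008) by the $1/\log n$ rate of CART. In the example of Theorem 4.3, the risk becomes $o(\operatorname{Var}_\nu f^*)$.
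3. The $d$-rules span a dense subspace of $L^2(\nu)$. For fixed $d$ and $m$, the cooled sampler is therefore consistent for every $\nu$ and every bounded $f^*$. Polynomial time suffices if $k_0\ge d$. With standard moves it suffices that $\log t_0/\log n\to\infty$.

**Proposition 5.2 (Matching lower bound).** *Let $M=\lceil2m\log_2n\rceil\le d$. Let $\nu$ be uniform on $\{0,1\}^d$ and $f^*=M^{-1}\sum_{i\le M}x^{(i)}\in\mathcal F_1(1)$. Every $f$ in the support of the prior satisfies $\|[f]-f^*\|_\nu^2\ge1/(8M)$.*

In the range of consequence 2, perfect mixing could therefore improve the worst-case risk of a draw over $\mathcal F_k(1)$ by at most a constant factor.

## 6 Risk bounds via domination

If a measure is bounded by a multiple of the posterior, it remains so after any update. A bound of this kind is far weaker than mixing, but it can still exclude inaccurate functions. Once established, it controls all later draws. Harel et al. (2025) use the same monotonicity to bound generalization gaps. The work lies in showing that the chain attains such a bound.

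For Theorem 4.1, we show that the chain fits well while its trees still have a bounded number of leaves. Its law then has density $e^{o(n)}$ with respect to the prior, which is enough. The convergence argument adapts a summability device of Jones (1987).

For Theorem 5.1, we use the principle of Liu et al. (2024) that a slowly mixing chain soon becomes locally stationary. We show that a locally stationary state either fits well or has a large prior cost. In both cases, halving the temperature tightens the domination bound. The resulting recursion resembles that of Klusowski and Tian (2024).

## 7 Theoretical limitations and future work

- *Rates and run lengths.* Theorem 4.1 gives no rate. The polynomial in Theorem 5.1 is far too large to guide the choice of run length.
- *Move sets.* We do not know whether Theorem 4.1(b) holds with change and swap moves. Theorem 4.3 excludes these moves and treats only one tree.
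- *Hyperparameters.* We do not model the data-dependent calibration used in software. Theorem 5.1 needs a small $\alpha$ and a fixed $\sigma^2$.
- *Other outputs.* Proposition 5.2 concerns single draws, and averages may do better. Coverage of credible intervals for $f^*$ is not addressed.

## Appendix A. Preliminary lemmas

Throughout the appendices we may assume that $n$ is large and $m\le n$. For a state of the chain, let $S$ be the total number of splits, $W=\sum_\ell\mu_\ell^2/s^2$, and $r=y-f$. Unmarked norms and inner products of functions are empirical. Constants $c,C$ may change from line to line. We often use the identity
$$R(f)-R(g)=2\langle r,g\rangle-2\langle r,f\rangle-\|f-g\|^2.\tag{4}$$

**Lemma A.1 (Prior tails).**

*(i) For fixed $m$, $\beta$ and $\kappa$, $E_\Pi e^{\kappa S}$ is bounded uniformly in the data.*

*(ii) If $\alpha=1/(nd)$, then $\Pi(\lambda S+W>u)\le e^{m-u/4}$.*

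*Proof.* There are at most $4^i$ tree shapes with $i$ splits. Fewer than $2^D$ nodes have depth below $D$, so each shape has probability at most $(1+D)^{-\beta(i-2^D)}$. Taking $D$ large proves (i).

Each shape also has probability at most $\alpha^i$. In (ii), one tree therefore contributes a factor of at most $\sum_i(4\alpha)^i(nd)^{i/4}2^{(i+1)/2}\le e$ to $E_\Pi e^{(\lambda S+W)/4}$. Apply Markov's inequality. ∎

**Lemma A.2 (Uniform deviations).** *Put $\mathcal H(i)=i\log(edmn/i)+\log n$. With probability at least $1-C/n$, for every $1\le i\le mn$, every sum $f$ of $m$ trees with at most $i$ splits in total satisfies*
$$\|f-f^*\|^2\le2(R(f)-R^*)+\frac{C\mathcal H(i)}n,\qquad \|[f]-f^*\|_\nu^2\le8\|f-f^*\|^2+\frac{C\mathcal H(i)}n.$$

*Proof.* On $2n$ given points, the partitions induced by the trees are determined by the shapes, the split features and the numbers of points in the leaves. With exactly $i$ splits, there are at most $\binom{2i+m}id^i\binom{2mn+i}i$ possibilities. With at most $i$ splits there are thus at most $e^{C\mathcal H(i)}$.

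For each possibility, $f-f^*$ lies in a space of dimension at most $i+2$. Let $P$ be the projection onto it. By Hsu et al. (2012), $n\|P\epsilon\|^2\le\sigma_0^2(2\operatorname{rank}P+3u)$ with probability at least $1-e^{-u}$. Also $R(f)-R^*\ge\frac12\|f-f^*\|^2-2\|P\epsilon\|^2$. A union bound gives the first claim.

For the second, we use Theorem 11.2 of Györfi et al. (2002). For a class of functions $\phi$ bounded by $b$,
$$\mathbb P(\exists\phi:\|\phi\|_\nu>2\|\phi\|_n+\eta)\le3\,\mathbb E\mathcal N(\sqrt2\eta/24)\,e^{-n\eta^2/(288b^2)},$$
where $\mathcal N$ is the covering number in the empirical $L^2$ norm on $2n$ points. By their Theorems 9.4 and 9.5, the truncations of a $D$-dimensional linear space have covering number at most $(Cb/\eta)^{CD}$ for $\eta\le b$. Apply these facts to $\phi=[f]-f^*$ with $\eta^2=C'\mathcal H(i)/n$ and $C'$ large, and sum over $i$. ∎

**Lemma A.3 (One sweep).** *Let $\theta\ge n^{-3}$ and $U=R+\theta W$.*

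*(i) Suppose that the tree being updated has structure $T$ with $K$ leaves. Let $U(T)$ be the minimum of $U$ over its leaf values. With probability at least $1-2n^{-3}$, the update ends with $U\le U(T)+C\theta\lambda K$.*

*(ii) After all $m$ trees have been updated, their conditional law given the previous state has density at most $\exp(C\lambda(S+m)+W/2)$ with respect to the prior.*

*Proof.* By (1), $\varpi(T)$ is proportional to $e^{-U(T)/2\theta}$ times a prefactor that lies between $e^{-C\lambda K}$ and $\Pi(T)$. The probability of moving to $T'\ne T$ is at most $\varpi(T')/\varpi(T)$. Summing over $T'$, the probability that $U(T')>U(T)+C'\theta\lambda K$ is at most $n^{-3}$. The leaf draw adds $\theta$ times a chi-squared variable with at most $K+k_0$ degrees of freedom. This proves (i).

For (ii), bound the probability of each new structure $T'$, with $K'$ leaves, by $1\le e^{C\lambda K'}\Pi(T')$. Bound the density of each leaf value by $(s^2h_\ell)^{1/2}e^{\mu_\ell^2/2s^2}$ times its prior density. Multiply over the trees. ∎

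## Appendix B. Proof of Theorem 4.1

### B.1 Set-up

Fix $N$. The $o(1)$ and $O(\cdot)$ terms below refer to $n\to\infty$ and may depend on $N$. The constants $C$ do not. We condition on data with $\max|y_i|\le\log n$ and $R(0)\le C$, an event whose probability tends to one.

Call a run *regular* as long as all of the following hold:

- the standard normal variables used in leaf draws are bounded by $\log n$;
- $\theta\in[n^{-3},C/n]$;
- the conclusion of Lemma A.3(i) holds at every update.

During $N$ regular sweeps, each tree has at most $N+1$ leaves, and induction shows that leaf values are $O(\log n)$. Hence $\theta W=O(\log^2n/n)$ and $R\le C$. The variance is drawn as $(c+nR)/\chi^2_{n+c'}$ for prior constants $c,c'>0$. A regular run therefore stays regular at the next step with conditional probability $1-o(1)$.

Consider a regular update of tree $j$, and mark new quantities with primes. Let $P$ and $P'$ project onto the functions that are constant on the old and new leaves respectively. Put $\Delta=(R-R')_+$. The leaf draw gives $g_j'=P'z+o(1)$ in norm. Lemma A.3(i) gives $R'\le\|(1-P)r\|^2+o(1)$, so
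$$R'\le R+o(1),\qquad \Delta\ge\|Pr\|^2-o(1).\tag{5}$$
It follows that
$$\|g_j'\|^2=\|g_j\|^2+2\langle r,g_j\rangle+R-R'+o(1)\le(\|g_j\|+\sqrt\Delta)^2+o(1).$$
The decrements $\Delta$ sum to at most $R(0)+o(1)$. By Cauchy–Schwarz, after $t\le N$ sweeps,
$$\|g_j\|\le C\sqrt t.\tag{6}$$

For a grow or prune proposal with projection $P^*$, (1) shows that the log acceptance ratio is
$$\frac{\|P^*z\|^2-\|Pz\|^2}{2\theta}+O(\log^2n).\tag{7}$$
A grow proposal is thus accepted unless its gain is $o(1)$. After any grow proposal,
$$\Delta\ge\|P^*r\|^2-o(1),\qquad\|r-r'\|^2=\Delta+o(1),\qquad\|Pr'\|=o(1).\tag{8}$$

We prove the following statement in both cases, and then deduce (2) from it.

**(★)** *For every $\varepsilon>0$ there is an $N$ such that, for all large $n$, with probability at least $1-\varepsilon$ the first $N$ sweeps are regular and $R(f_N)\le R^*+\varepsilon$.*

### B.2 Additive models

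Let $D_t$ be the sum of the decrements in sweep $t$, set to zero if the run is not regular through that sweep. Let $d_t$ be the conditional expectation of $D_t$ given the past. In Steps 1 and 2, $r$ and $f$ refer to the start of sweep $t$ in a run that has been regular so far. We write $P_j$ for the projection associated with tree $j$ at that time.

*Step 1: Correlation with the current fit.* With probability $\pi_g^m-o(1)$, the sweep is regular and selects only grow moves. On this event, (8) gives $\|P_jr\|\le\sqrt{mD_t}+o(1)$ for every $j$. Hence $\|P_jr\|^2\le Cd_t+o(1)$. By (6),
$$|\langle r,f\rangle|\le\sum_j\|P_jr\|\,\|g_j\|\le C\sqrt{td_t}+o(1).$$

*Step 2: Correlation with a half-space.* Fix $\rho=\{x^{(i)}\le c\}$, allowing $c=\infty$, and fix $\eta>0$. If the feature is atomless, let $Z$ be the set of training points whose rank in this feature is within $\eta n+1$ of the rank of $c$. Otherwise let $Z$ be empty.

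Suppose that $\rho$ separates the training points of a leaf $\ell$ of tree 1. The admissible thresholds in $\ell$ form an interval of ranks. So a grow move at $\ell$ proposes, with probability at least some $c_\eta>0$, a left child $A$ that agrees with $\rho\cap\ell$ outside $Z$. Let $\gamma_\ell$ be the minimum of $\langle r,1_A\rangle^2/p_\ell$ over these $A$. For the other leaves, put $\gamma_\ell=\langle r,1_\ell\rangle^2/p_\ell$.

Tree 1 is updated first and has at most $t$ leaves. By (5) and (8), $\sum_\ell\gamma_\ell\le C_\eta td_t+o(1)$. Therefore
$$|\langle r,1_\rho\rangle|\le\sum_\ell\sqrt{\gamma_\ell p_\ell}+\langle|r|,1_Z\rangle\le C_\eta\sqrt{td_t}+C\sqrt\eta+o(1).$$

*Step 3: Conclusion.* Choose a finite combination $g$ of half-space indicators with $\|g-f^*\|_\nu^2<\varepsilon/2$. By (4) and the first two steps,
$$R(f_{t-1})-R(g)\le C_{g,\eta}\sqrt{td_t}+C_g\sqrt\eta+o(1).$$
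Since $\sum_{t\le N}Ed_t\le C$, some $t\le N$ has $t\,Ed_t\le C/\log N$. Using the first part of (5),
$$E\big[(R(f_N)-R(g))_+;\ \text{regular}\big]\le\frac{C_{g,\eta}}{\sqrt{\log N}}+C_g\sqrt\eta+o(1).$$
Also $R(g)-R^*\to\|g-f^*\|_\nu^2$ in probability. Choose $\eta$ small and then $N$ large. Markov's inequality gives (★).

### B.3 Almost every regression function

The sampler is unaffected by increasing transformations of the features, so we may assume that $\nu$ has uniform marginals. In Steps 1 to 3, norms and projections are those of $L^2(\nu)$.

*Step 1: A population process.* Cycle through the trees. At each visit, with probability $\pi_g$, split a uniform leaf along a uniform feature at a uniform point of its side. Then set $g_j=P_jz$, where $z=f^*-\sum_{i\ne j}g_i$ and $P_j$ is the projection for the current leaves of tree $j$. The trees here are purely random trees, as in Biau et al. (2008), and do not depend on $f^*$. Each visit replaces $r=f^*-f$ by $(1-P_j)r$.

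Each split has a Haar function $\psi$. It is supported on the split node, is constant on each child, and has mean zero and norm one. Define $\mathcal G$ as the set of bounded $f^*$ for which, almost surely, $\langle z,\psi\rangle\ne0$ at every visit and for every split of the visited tree, including a new one.

*Step 2: The set $\mathcal G$ is large.* Given the trees, each $\langle z,\psi\rangle$ is a continuous linear functional of $f^*$. We claim that almost surely none of these functionals is identically zero.

Almost surely all thresholds are distinct, so the constant and the Haar functions of all splits are linearly independent. Fix a visit and one of its Haar functions $\psi$. Let $\phi\ne0$ be the component of $\psi$ orthogonal to the constant and to all other Haar functions created up to and including this visit.

Run the process with $f^*=\phi$. The fit is zero until $\psi$ is created. At that moment $\|r\|$ drops strictly below $\|\phi\|$, and it never increases. If $\langle z,\psi\rangle$ vanished at the fixed visit, the resulting fit would be orthogonal to $\phi$. This would give $\|r\|\ge\|\phi\|$, a contradiction. The claim follows.

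There are countably many functionals, so Fubini's theorem gives the first property of $\mathcal G$. For the second, each functional is almost surely nonzero at $f_1$, and then vanishes at $f_0+cf_1$ for exactly one value of $c$. The law of this random value has only countably many atoms.

*Step 3: The population residual vanishes.* Let $M_t$ be the total volume of the leaves of tree $m$ that are cut by a fixed coordinate hyperplane after sweep $t$. Splitting such a leaf parallel to the hyperplane removes, on average, at least a quarter of its volume from $M_t$. Other splits do not increase $M_t$. Hence
$$EM_t\le\prod_{u\le t}\Big(1-\frac{\pi_g}{4du}\Big)\to0.$$
Rules span a dense subspace and $\nu$ is absolutely continuous, so $\|(1-P_m)f^*\|\to0$ almost surely.

Let $D_t$ be the decrease of $\|r\|^2$ in sweep $t$. At the end of that sweep, $P_mr=0$, $\|P_jr\|\le\sqrt{mD_t}$ and $\|g_j\|\le\sqrt t\,\|f^*\|$. Thus
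$$\|r\|^2=\langle r,f^*\rangle-\sum_j\langle r,g_j\rangle\le\|f^*\|\Big(\|(1-P_m)f^*\|+m^{3/2}\sqrt{tD_t}\Big).$$
Summability of $D_t$ gives $\liminf tD_t=0$. Since $\|r\|$ is nonincreasing, it tends to zero almost surely.

*Step 4: The sampler follows the population process.* Let $f^*\in\mathcal G$. Couple the two processes through the same move types, leaf indices, features and uniform variables, using the corresponding quantile of the admissible thresholds in the sampler.

We show by induction over the first $mN$ updates that the shapes agree with probability tending to one, and that thresholds and leaf values converge in probability. Given this at one update, the uniform law of large numbers over boxes shows that the numerator in (7) converges. Its limit is $\langle z,\psi\rangle^2>0$ for a grow proposal and $-\langle z,\psi\rangle^2<0$ for any prune proposal. Since $\theta\le C/n$, the former is accepted and the latter rejected with probability tending to one. The new leaf values converge by the same law of large numbers.

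Consequently $R(f_N)-R^*$ converges in probability to the squared norm of the population residual after $N$ sweeps. Step 3 gives (★).

### B.4 Conclusion

Let $\Pi$ now include the prior on $\sigma^2$, and put
$$\Lambda(f,\sigma)=(eR^*)^{n/2}\sigma^{-n}e^{-nR(f)/2\sigma^2}.$$
Every update preserves the measure $\Lambda\Pi$. Maximizing over $\sigma$ gives $\Lambda\le(R^*/R(f))^{n/2}$. Also $R^*\to\operatorname{Var}\epsilon>0$.

Fix $\varepsilon<1$, and let $q$ be the law at sweep $N$ restricted to the event in (★). By Lemma A.3(ii), its tree marginal is at most $e^{o(n)}$ times the prior. The conditional density of $\sigma^2$ with respect to its prior is $\Lambda/\int\Lambda\,\Pi(d\sigma^2)$. When $R(f)\le R^*+\varepsilon$, integrating over $\sigma^2\in[R^*,R^*+1/n]$ bounds the denominator below by $e^{-C\varepsilon n}$. So $q\le e^{C_0\varepsilon n}\Lambda\Pi$ for some constant $C_0$. The image $q_t$ of $q$ at any sweep $t\ge N$ satisfies the same bound. In particular,
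$$q_t\big(R>R^*e^{4C_0\varepsilon}\big)\le e^{-C_0\varepsilon n}.$$

Given the covariates, the Gaussian likelihood has expectation at most $C^n$, because the noise density is bounded. Fix $\delta>0$. By Markov's inequality, with probability tending to one,
$$\sup_{t\ge N}q_t(S>\delta n)\le e^{Cn}\,\Pi(S>\delta n).$$
This tends to zero by Lemma A.1(i) with $\kappa$ large.

Choose $\delta$ with $\delta\log(edm/\delta)\le\varepsilon$ and apply Lemma A.2. Uniformly in $t\ge N$, both $\|f_t-f^*\|_n^2$ and $\|[f_t]-f^*\|_\nu^2$ are at most $C\varepsilon$ with probability at least $1-\varepsilon-o(1)$. The truncated loss is bounded, so (2) follows. ∎

*Proof of Corollary 4.2.* The two bounds just obtained show that $\sigma_t^2\to\operatorname{Var}\epsilon$ and $f_t(x)-f^*(x)\to0$ in probability, uniformly in $t\in A_n$. The second limit uses $\|f^*\|_\infty<B$. The expected total variation distance between the mixture and $N(f^*(x),\operatorname{Var}\epsilon)$ therefore tends to zero. ∎

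## Appendix C. Proof of Theorem 5.1

### C.1 Set-up

Fix $g\in\mathcal F_k(V)$ and put $w=V^2/m$. The risk is at most $4B^2$, so we may assume that $n$ is large, $I\ge1$, $2^L\le n$ and $w\le L\le2\lambda$. We condition on data with $R(0)\le C$, which has probability at least $1-1/n$. The symbol $\operatorname{poly}$ denotes a quantity bounded by $(nd)^C$.

Stage $i$ has $\theta_i=2^{I-i}\sigma^2/n$. Put $v_i=\theta_im\lambda$, so that $v_0\in(\sigma^2/2,\sigma^2]$, $v_i=2^{-i}v_0$ and $v_I=\sigma^2m\lambda/n$. We drop the index within a stage.

We say that the chain has *level $\xi\ge0$ at $\theta$, with defect $\eta$*, if its law dominates a measure $q$ of mass at least $1-\eta$ such that
$$q\le\pi:=\exp\Big(\frac{R(g)+\xi-R}{2\theta}\Big)\Pi.\tag{9}$$
The update $\mathsf P_j$ of tree $j$ ignores that tree's old leaf values and is reversible for $\pi$. Hence the image $q_t$ of $q$ after $t$ sweeps also satisfies (9). All levels below are at most $\operatorname{poly}$, so $\log\pi(1)\le\operatorname{poly}$.

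### C.2 Local stationarity

Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and define
$$\mathcal E_j(u)=\iint\pi(da)\,\mathsf P_j(a,db)\,(u(a)-u(b))^2.$$
Let $\mathsf G_j$ redraw the leaf values of tree $j$ from their full conditional. It is an orthogonal projection in $L^2(\pi)$. Condition Q gives $\mathsf P_j\ge\omega\mathsf G_j$ as kernels.

**Lemma C.1 (Small Dirichlet forms).** *For every $t\ge1$ there is a function $u\ge0$ with $\|u\|_\pi\le1$ and*
$$\|q_t-u^2\pi\|_1+\max_j\mathcal E_j(u)\le\operatorname{poly}\cdot t^{-1/4}.$$

*Proof.* We use entropy dissipation, as in Miclo (1997). If the evolving measure has density $u^2\le1$, its entropy $\int u^2\log u^2\,d\pi$ lies in $[-\operatorname{poly},0]$ by Jensen's inequality.

Let $u_0^2,\dots,u_m^2$ be the densities during one sweep, so that $u_j^2=\mathsf P_ju_{j-1}^2$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ shows that update $j$ lowers the entropy by at least
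$$D_j=\iint\pi(da)\,\mathsf P_j(a,db)\,(u_{j-1}(a)-u_j(b))^2.$$
Replacing $\mathsf P_j$ by $\omega\mathsf G_j$ gives
$$\frac{D_j}\omega\ge\|(1-\mathsf G_j)u_{j-1}\|_\pi^2+\|(1-\mathsf G_j)u_j\|_\pi^2+\|\mathsf G_j(u_{j-1}-u_j)\|_\pi^2\ge\tfrac12\|u_{j-1}-u_j\|_\pi^2.$$
If the sweep lowers the entropy by $D$, it follows that $\|u_j-u_0\|_\pi^2\le2mD/\omega$ for every $j$. Hence
$$\mathcal E_j(u_0)\le CmD/\omega,\qquad\int|u_m^2-u_0^2|\,d\pi\le C\sqrt{mD/\omega}.$$

One of the first $t$ sweeps has $D\le\operatorname{poly}/t$. Markov kernels contract $L^1$, so $\|q_{t'+1}-q_{t'}\|_1\le\operatorname{poly}\cdot t^{-1/2}$ for all $t'\ge t$. Continue the chain at the same temperature for $\lceil t^{1/4}\rceil$ more sweeps. One of these has $D\le\operatorname{poly}\cdot t^{-1/4}$. Take $u$ to be its $u_0$. ∎

Fix $\Gamma\ge1$. Call a tree $T$ in the current state *improvable* if there is a path $T=T_0,\dots,T_l$ with these properties:

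- each step consists of at most $k_0$ grow moves, with at most $k$ grow moves in total;
- $\varpi(T_i)\ge\varpi(T)/\Gamma$ for all $i$;
- $\varpi(T_l)\ge n^{k+3}\varpi(T)$.

**Lemma C.2 (Typical states).** *If $t\ge(nd\,\Gamma)^C$, the following hold outside a set of $q_t$-mass $Cn^{-2}$:*

*(i) no tree is improvable;*

*(ii) $h_\ell(\mu_\ell-\bar\mu_\ell)^2\le C\lambda$ for every leaf;*

*(iii) $-2\langle r,f\rangle-\|f-g\|^2\le C\theta(S+\lambda)+CV\sqrt{\theta\lambda}$.*

*Proof.* By Lemma C.1 it suffices to work under $u^2\pi$.

*Part (i).* We use a path comparison (Sinclair, 1992). Condition on all trees except the $j$-th. Let $\bar u(T)^2$ be the mean of $u^2$ over the leaf values of $T$. By the triangle inequality, averaging $(u(a)-u(b))^2$ over the leaf values of $T$ and $T'$ gives at least $(\bar u(T)-\bar u(T'))^2$.

Choose one path for each improvable $T$. Each of its steps carries Metropolis flow at least $\omega\varpi(T)/\Gamma$, and
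$$\varpi(T)\bar u(T)^2\le2n^{-k-3}\varpi(T_l)\bar u(T_l)^2+2k\,\varpi(T)\sum_i(\bar u(T_i)-\bar u(T_{i-1}))^2.$$
A given endpoint or step belongs to at most $n^k$ paths, since the start is recovered by at most $k$ prunes. Sum over $T$ and integrate over the other trees. The mass on which tree $j$ is improvable is at most $2n^{-3}+2kn^k\Gamma\mathcal E_j(u)/\omega$. Now sum over $j\le m\le n$.

*Parts (ii) and (iii).* Given all structures, write $f=\Psi\mu$. Under $\pi$, the leaf vector is $N(\hat\mu,H^{-1})$, where $H=\Psi^*\Psi/\theta+1/s^2$ and $\hat\mu=H^{-1}\Psi^*y/\theta$. Let $\mathsf G$ redraw all leaf values jointly. We use the Gaussian Gibbs inequality (cf. Amit, 1996)
$$\|(1-\mathsf G)u\|_\pi^2\le(1+s^2/\theta)\sum_j\|(1-\mathsf G_j)u\|_\pi^2.\tag{10}$$

To verify it, pass to the standard normal vector $H^{1/2}(\mu-\hat\mu)$. Then $\mathsf G_j$ resamples the range of an orthogonal projection $A_j$. The diagonal blocks of $H$ are diagonal matrices, so
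$$\sum_jA_j=H^{1/2}\operatorname{diag}(H)^{-1}H^{1/2}\succeq(1+s^2/\theta)^{-1}.$$
On Hermite polynomials of degree $p\ge1$, $\mathsf G_j$ acts as $(1-A_j)^{\otimes p}\preceq(1-A_j)\otimes1\otimes\dots\otimes1$. Summing over $j$ proves (10).

Next, $\|(1-\mathsf G_j)u\|_\pi^2\le\mathcal E_j(u)/\omega$. Since $\sqrt{\mathsf Gu^2}\ge\mathsf Gu$, we also have
$$\int|u^2-\mathsf Gu^2|\,d\pi\le2\big\|u-\sqrt{\mathsf Gu^2}\big\|_\pi\le2\sqrt2\,\|(1-\mathsf G)u\|_\pi.$$
At a cost of $n^{-2}$, we may therefore assume that $\mu$ is exactly $N(\hat\mu,H^{-1})$ given the structures. Part (ii) is then a union bound over at most $n^2$ standard normal variables.

For (iii), put $\phi=\Psi(\mu-\hat\mu)$. The normal equations give $\langle r,f\rangle=\theta\,\mu\cdot\hat\mu/s^2-\langle\phi,f\rangle$. Hence
$$-2\langle r,f\rangle-\|f-g\|^2\le-2\theta\,\mu\cdot\hat\mu/s^2+2\langle\phi,g\rangle+\|\phi\|^2.$$
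The Gaussian variable $\mu\cdot\hat\mu/s^2$ has variance at most its mean, so it is at least $-C\lambda$ except with probability $n^{-2}$. The covariance of $\phi$ is at most $\theta$ times a projection of rank at most $S+1$. Outside probability $2n^{-2}$, we thus have $\|\phi\|^2\le C\theta(S+\lambda)$ and $\langle\phi,g\rangle\le C\|g\|\sqrt{\theta\lambda}$. Finally, $\|g\|\le V$. ∎

### C.3 One stage of cooling

**Proposition C.3 (Level recursion).** *Suppose that the chain has level $\xi$ at $\theta$, and let $0\le\delta\le\lambda$. Run at least $(nd)^C$ sweeps if $k\le k_0$, and at least $(nd)^{C(1+\delta/v)}$ sweeps otherwise. Then the chain has level*
$$\max\Big\{\xi-\delta,\ \frac{\xi+b}2\Big\}\ \text{ at }\theta/2,\qquad b=C_1\Big(\sqrt{w(v+\delta)}+\frac{v+\delta}\lambda\Big).$$
*The defect grows by at most $Cn^{-2}$.*

*Proof.* Put $a=1+\delta/v$. Take $\Gamma=1$ if $k\le k_0$, and $\Gamma=e^{C\lambda a}$ otherwise. We will show that, outside $q_t$-mass $Cn^{-2}$,
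$$R-R(g)\le\zeta:=\max\{\xi-2\delta,\ b\}.\tag{11}$$
This suffices. On that event, the exponent in (9) is at most $\{R(g)+(\xi+\zeta)/2-R\}/\theta$, which is the exponent for level $(\xi+\zeta)/2$ at $\theta/2$.

*Step 1: A poor fit has a small tree.* Where $R-R(g)>\xi-2\delta$, (9) gives $q_t\le e^{\delta/\theta}\Pi$. By Lemma A.1(ii), outside mass $n^{-2}$ these states satisfy
$$\lambda S+W\le4(\delta/\theta+m+2\lambda)\le12m\lambda a.$$
Fix such a state that also satisfies Lemma C.2. Some tree $T$, with $K$ leaves and contribution $W_T$ to $W$, then has $\lambda K+W_T\le13\lambda a$.

*Step 2: Inserting a rule in one leaf.* Fix a leaf $\ell$ of $T$ and a $k$-rule $1_\rho$. Let $A$ be the set of training points in $\rho\cap\ell$, and suppose that $A\ne\emptyset$. Put
$$\chi=\frac{\langle z-\bar\mu_\ell,1_A\rangle}\theta-\frac{\bar\mu_\ell}{s^2}.$$
If $A=\ell$, then $\chi=0$. Otherwise at most $k$ grow moves turn $A$ into a leaf, skipping any condition that does not cut the current node.

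Each move multiplies the prior and determinant factors in (1) by at least $e^{-C\lambda}$. Using the value $\bar\mu_\ell$ in every new $J$ term shows that each tree on this path has weight at least
$$\varpi(T)\exp\big(-C\lambda-k\bar\mu_\ell^2/2s^2\big).$$
By Lemma C.2(ii), $\bar\mu_\ell^2/s^2\le2\mu_\ell^2/s^2+C\lambda\le C\lambda a$. When $k>k_0$, the displayed weight is therefore at least $\varpi(T)/\Gamma$. When $k\le k_0$, we take the whole path as one step.

In the final tree, optimizing the value on $A$ improves the displayed bound by the factor $e^{\chi^2/2h_A}$. Since $T$ is not improvable,
$$\chi^2\le Ch_A(\lambda+\bar\mu_\ell^2/s^2),$$
where $C$ does not depend on $\Gamma$. Using Lemma C.2(ii) again,
$$\frac{|\langle r,1_A\rangle|}\theta\le|\chi|+\frac{|\bar\mu_\ell|}{s^2}+\frac{p_A}\theta|\mu_\ell-\bar\mu_\ell|\le C\sqrt{h_\ell(\lambda+\mu_\ell^2/s^2)}.$$

*Step 3: Summing over leaves.* We have $\theta\sum_\ell h_\ell=1+\theta mK/\tau^2\le C$, because $\theta ma=(v+\delta)/\lambda\le C$. Cauchy–Schwarz gives
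$$|\langle r,1_\rho\rangle|\le C\sqrt{\theta(\lambda K+W_T)}\le C\sqrt{(v+\delta)/m}.$$
So $\langle r,g\rangle\le C\sqrt{w(v+\delta)}$. In Lemma C.2(iii), we have $\theta S\le12(v+\delta)/\lambda$, and $\theta\lambda+V\sqrt{\theta\lambda}\le C\sqrt{wv}$ because $V\ge1$. Identity (4) now gives $R-R(g)\le b$, which proves (11). ∎

We also use a *trivial step*. By (9), $R-R(g)\le\xi+4\theta\lambda$ outside mass $n^{-2}$. So level $\xi$ at $\theta$ always gives level $\xi+2v$ at $\theta/2$, with $n^{-2}$ more defect.

### C.4 Conclusion

*Step 1: Initial level.* Apply Lemma A.3 to the first sweep. With probability at least $1-2n^{-2}$, it ends with $R+\theta_0W\le C$. The density is at most $\exp(C\lambda m+W/2)$. Hence the chain has a constant level $\xi_0\ge v_0$ at $\theta_0$.

*Step 2: Stages with $v_i\ge w$.* Let $i_*$ be the first index with $v_i<w$, or $I$ if there is none. For $i<i_*$, apply Proposition C.3 with $\delta=\xi_i/2$. The ratios $\xi_i/v_i$ are at least one and satisfy
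$$\frac{\xi_{i+1}}{v_{i+1}}\le\frac{\xi_i}{v_i}\Big(1+2C_1\sqrt{w/v_i}+\frac{2C_1}\lambda\Big).$$
Since $\sum_{i<i_*}\sqrt{w/v_i}\le4$ and $I\le2\lambda$, they stay below a constant $C_2$. This also verifies, inductively, that $\delta\le\lambda$ and that $t_0$ is large enough.

If $I-i_*<L$, finish with trivial steps. The final level is then at most $(C_2+4)v_{i_*}\le C2^Lm\lambda/n$.

*Step 3: The next $L$ stages.* Otherwise $v_{i_*}<w$. Let $A\ge\max\{6,2C_2\}$ be a large constant. We may assume $w\le\lambda/A$, since (3) is trivial if not. We show by induction that stage $i_*+j$ has level $Aw/(j+2)$ for $0\le j\le L$. Step 2 gives the case $j=0$.

At stage $i_*+j$, take $\delta=Aw/((j+2)(j+3))$. Then $v\le2^{-j}w\le\delta\le\lambda$. For $A$ and $n$ large,
$$b\le C_1\Big(\frac{\sqrt{2A}\,w}{j+2}+\frac{2\delta}\lambda\Big)\le\frac{Aw}{3(j+2)}.$$
Both entries of the maximum in Proposition C.3 are then at most $Aw/(j+3)$. Moreover $v_{i_*}\ge c\min\{w,1\}$ and $w\le L$, so $\delta/v\le CL2^j/(j+2)^2\le C2^L$. Thus $t_0$ is large enough.

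Finish with trivial steps, which add at most $4\cdot2^{-L}w$. In either case, the chain ends the burn-in at $\theta=\sigma^2/n$ with defect at most $C/n$ and level
$$\xi=C\big(w/L+2^Lm\lambda/n\big).$$

*Step 4: From level to risk.* Since $\sigma^2\ge\sigma_0^2$, every function $\phi$ that does not depend on the noise satisfies
$$\mathbb E\big[e^{(2\langle\epsilon,\phi\rangle-\|\phi\|^2)/2\theta}\mid x_1,\dots,x_n\big]\le1.\tag{12}$$
Take $\phi=f^*-g$. With probability at least $1-1/n$, we get $R(g)+\xi\le R^*+\bar\xi$, where $\bar\xi=\xi+2\|g-f^*\|^2+2\theta\lambda$. At every later sweep, therefore,
$$q_t\le e^{\bar\xi/2\theta}\,e^{(R^*-R)/2\theta}\,\Pi.$$

Two consequences follow. First, $R-R^*\le\bar\xi+4\theta\lambda$ outside mass $n^{-2}$. Second, (12) with $\phi=f-f^*$, together with Lemma A.1(ii), shows that $\lambda S\le4(\bar\xi/2\theta+m+2\lambda)$ outside expected mass $n^{-2}$.

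Since $\mathcal H(i)\le Ci\lambda$, Lemma A.2 gives $\|[f_t]-f^*\|_\nu^2\le C\bar\xi$ outside total probability $C/n$. Take expectations, and then the infimum over $g$. ∎

## Appendix D. Proofs of the lower bounds

We count unqueried features, in the spirit of Tan et al. (2022). Let $\nu$ be uniform on $\{0,1\}^d$ and $f^*=\sum_ic_ix^{(i)}$. Say that feature $i$ is *queried* at $x$ if some tree splits on it along the path of $x$. Given the leaves containing $x$, the value $[f](x)$ is fixed and the unqueried features are independent fair bits. Hence
$$\|[f]-f^*\|_\nu^2\ge\frac14\sum_ic_i^2\,\nu(i\text{ is not queried}).\tag{13}$$
Each admissible split halves the $\nu$-mass of its node. The mean depth of a tree with $K$ leaves is thus the entropy of its leaf distribution, which is at most $\log_2K$.

*Proof of Proposition 5.2.* Each tree has at most $n$ leaves. On average, at most $m\log_2n\le M/2$ features are queried. Apply (13). ∎

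*Proof of Theorem 4.3.* Put $u=\log n$ and $D=\lfloor\log_2(n/u^{12})\rfloor$. There are $3^d$ subcubes. By Chernoff bounds, with probability $1-o(1)$, every subcube of codimension at most $D$ has two properties:

- its sample size is within a factor of two of its expectation;
- its mean response is within $u^{-3}$ of the population mean.

On this event, every unused feature is admissible at every node of depth less than $D$. Splitting on it gives children whose means differ by at least $1/(2d)$. The residual sum of squares then falls by at least $cu^8$.

With probability $1-o(1)$, we have $\max|y_i|\le u$, and during the first $e^{u^3}$ sweeps all standard normal draws are bounded by $u^2$ and all chi-squared draws lie in $[n/2,2n]$. Then $n^{-2}\le\sigma^2\le Cu^4$ throughout. By (1), each split of a node of depth less than $D$ raises $\log\varpi$ by at least $cu^4$. Such a split is always accepted, and a proposal to prune it is accepted with probability at most $e^{-cu^4}$.

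With probability $1-o(1)$, the chain therefore agrees for $e^{u^3}$ sweeps with a modified chain that accepts all these grow moves and rejects all these prunes. In the modified chain, the features in the first $D$ levels of the path of any fixed $x$ are drawn uniformly without replacement. On average, at most $DM/(d-D)=o(1)$ of them are among the first $M$.

A node at depth $D$ holds at most $4u^{12}$ training points, so its subtree has at most that many leaves. It adds mean depth $O(\log u)=o(M)$. By (13),
$$\operatorname{Risk}(t)\ge\frac{1-o(1)}{4M}=(1-o(1))\operatorname{Var}_\nu(f^*).\qquad∎$$
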